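\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cb}{\bar{C}}

\title{Optimal Number of Breakpoints in Suboptimal \\ Solution Paths for the Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A suboptimal solution path of the Support Vector Machine (SVM) is a continuous piecewise-linear path that satisfies the optimality conditions up to a tolerance $\eps_1$ in the margins and $\eps_2$ in the dual variables. Karasuyama and Takeuchi introduced these paths and proved that each of their points solves a slightly perturbed SVM, but gave no bound on the number of breakpoints. We obtain the same guarantee on the whole range $0\le C\le\Cb$ of the regularization parameter with at most $4\sqrt{n\Cb/(\eps_1\eps_2)}$ breakpoints, for any $n$ training points and any kernel. The algorithm is deterministic, factorizes one matrix per segment, and needs no non-degeneracy assumption. We also prove a matching lower bound. For feature vectors of norm at most $R\le\infty$, and under mild conditions on the parameters, the worst-case number of breakpoints of the best suboptimal path is $\Theta\bigl(\sqrt{n\Cb/(\eps_1\eps_2+\eps_1^2/R^2)}\bigr)$. The analysis extends to instance weights and to relative tolerances.
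\end{abstract}

\section{Introduction}

The solution of the Support Vector Machine (SVM) depends piecewise linearly on the regularization parameter $C$, and a path algorithm computes it by moving from one \emph{breakpoint} to the next \citep{Hastie04}. The work is governed by the number of breakpoints, which can be exponential in the sample size $n$ \citep{Gartner12}.

\citet{KT11} proposed to remove breakpoints by relaxing the Karush--Kuhn--Tucker (KKT) conditions. Each margin may be off by $\eps_1$, and each dual variable may leave its box by $\eps_2$. Their Theorem~3 shows that every point of such a \emph{suboptimal solution path} is the exact optimum of an SVM whose linear term and bounds are perturbed by at most $\eps_1$ and $\eps_2$. The saving in breakpoints, however, was shown only by experiments. It was left undecided whether the relaxation rules out exponentially long paths, and how the length of the path depends on the tolerances.

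In this paper we answer both questions. For the range $0\le C\le\Cb$, the results are as follows.
\begin{itemize}
\item First, we give an algorithm that has the same perturbation guarantee and uses at most $4\sqrt{n\Cb/(\eps_1\eps_2)}$ breakpoints (Theorem~\ref{thm:upper}). The bound does not depend on the data or on the kernel. Each segment is a single Newton step. Any number of points may change their index sets at a breakpoint, and no auxiliary quadratic program (QP) is needed to prevent cycling.

\item Second, we determine the best possible trade-off between tolerance and path length (Theorem~\ref{thm:main}, our main result). If the feature vectors have norm at most $R\le\infty$, the worst-case number of segments is of order
\[
 \sqrt{\frac{n\Cb}{\eps_1\eps_2+\eps_1^2/R^2}},
\]
with no logarithmic gap. The lower bound applies to every continuous piecewise-linear path, however it is computed. It needs small tolerances, $n\Cb R^2$ above a constant, and $n$ at least logarithmic in the displayed quantity.

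\item Third, we treat arbitrary instance weights at the price of one logarithm (Theorem~\ref{thm:weights}). We also give matching bounds for the relative tolerance $\eps_2=eC$, which is the choice used in the experiments of \citet{KT11} (Theorem~\ref{thm:relative}).
\end{itemize}

We know of no earlier polynomial upper bound, and no tolerance-dependent lower bound, for these paths. The closest results measure accuracy by the objective value or the duality gap. \citet{Giesen10} showed that $O(1/\eps)$ solutions suffice for accuracy $\eps$. This was improved to $O(1/\sqrt{\eps})$ by \citet{Mairal12} for the Lasso, using relaxed optimality conditions, and by \citet{Giesen12} for a class that contains the SVM, with a matching lower bound for that class. \citet{Ndiaye19} extended the analysis to other losses. These paths jump from one solution to the next. Moreover, a small duality gap controls a sum over the data, whereas the relaxed KKT conditions constrain each point separately. Polynomial bounds are also known under random perturbations, for the exact Lasso path \citep{Li18} and for the simplex method with feasibility tolerances \citep{Bach25}. Our bounds involve no randomness.

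Several of our tools are borrowed. The Newton step and its neighborhood are those of primal-dual interior point methods \citep{Monteiro89}, with an adaptive step length in the spirit of \citet{Mizuno93}. We keep the barrier parameter fixed and move $C$ instead. The way we count steps is related to the concavity argument of \citet{Giesen12}. The lower bound is built from the cube of \citet{Klee72}, whose large shadows were studied by \citet{Gartner13}. Repeating constraints to strengthen them follows \citet{Deza08}. Lower bounds for all polygonal curves near a central path appear in \citet{Allamigeon18}. What is new in our construction is that the cube is realized by an ordinary SVM and tolerates errors in both the primal and the dual variables, at exactly the scale of the upper bound.

\section{Suboptimal Paths for the Support Vector Machine}

This section fixes the notation and recalls the framework of \citet{KT11}.

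\subsection{Support Vector Machine}

Let $(x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{-1,+1\}$, and let $\Phi$ be a feature map. Given $c=(C_1,\dots,C_n)^\top\ge0$, the SVM minimizes
\[
 \tfrac12\|w\|^2+\sum_{i=1}^n C_i\bigl(1-y_i(w^\top\Phi(x_i)+b)\bigr)_+
\]
over $w$ and $b$, where $(z)_+=\max\{z,0\}$. With $Q_{ij}=y_iy_j\Phi(x_i)^\top\Phi(x_j)$, its dual is
\[
 \max_\alpha\ -\tfrac12\alpha^\top Q\alpha+\one^\top\alpha
 \quad\text{s.t.}\quad y^\top\alpha=0,\quad 0\le\alpha\le c .
\]
A pair $(\alpha,b)$ defines the weight vector $w=\sum_i\alpha_iy_i\Phi(x_i)$ and the vector of \emph{margins} $m=Q\alpha+yb$. Inequalities between vectors and the product $\circ$ are taken entry by entry, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Relaxed Conditions and the Perturbed Problem}

We call $(\alpha,b)$ \emph{$(\eps_1,\eps_2)$-suboptimal} at $c$, with partition $\pi=(\cO,\cM,\cI)$ of $\{1,\dots,n\}$, if $y^\top\alpha=0$ and
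\begin{equation}\label{eq:relaxed}
\begin{aligned}
 i\in\cO&\ \Rightarrow\ m_i\ge1-\eps_1, && \alpha_i\in[-\eps_2,0],\\
 i\in\cM&\ \Rightarrow\ |m_i-1|\le\eps_1, && \alpha_i\in[-\eps_2,C_i+\eps_2],\\
 i\in\cI&\ \Rightarrow\ m_i\le1+\eps_1, && \alpha_i\in[C_i,C_i+\eps_2].
\end{aligned}
\end{equation}
We assume $0<\eps_1\le1/2$ throughout. The meaning of these conditions is given by Theorem~3 of \citet{KT11}, which we state together with its immediate converse.

\begin{thm}[Karasuyama and Takeuchi]\label{thm:KT}
There is a $b$ for which $(\alpha,b)$ is $(\eps_1,\eps_2)$-suboptimal at $c$ if and only if $\alpha$ solves
\begin{equation}\label{eq:perturbed}
 \max_\alpha\ -\tfrac12\alpha^\top Q\alpha+(\one+p)^\top\alpha
 \quad\text{s.t.}\quad y^\top\alpha=0,\quad -q\le\alpha\le c+q
\end{equation}
for some $p,q$ with $\|p\|_\infty\le\eps_1$ and $0\le q\le\eps_2\one$.
\end{thm}

\begin{proof}
A feasible $\alpha$ solves \eqref{eq:perturbed} exactly when, for some $b$, we have $\alpha_i=-q_i$ whenever $m_i>1+p_i$, and $\alpha_i=C_i+q_i$ whenever $m_i<1+p_i$. This implies \eqref{eq:relaxed}. Given \eqref{eq:relaxed}, take $(p_i,q_i)$ equal to $(-\eps_1,-\alpha_i)$ on $\cO$, to $(m_i-1,\eps_2)$ on $\cM$, and to $(\eps_1,\alpha_i-C_i)$ on $\cI$.
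\end{proof}

Let $c^{(\theta)}=c^{(0)}+\theta d$ be non-negative on an interval of $\theta$. A \emph{suboptimal path with $N$ segments} is a continuous map $\theta\mapsto(\alpha,b)$ together with a division of the interval into $N$ closed subintervals. On each subinterval the map must be affine and suboptimal at $c^{(\theta)}$ with one fixed partition. The $N-1$ division points are the \emph{breakpoints}. The algorithm of \citet{KT11} produces paths of this kind. The \emph{standard path} is the case $c=C\one$ with $\theta=C\in[0,\Cb]$.

\section{Suboptimal Path by Newton Steps}\label{sec:algorithm}

In this section $\eps_2>0$. The idea is to enlarge the box by $\eps_2$ and to keep the product of each slack and its multiplier below $\eps_1\eps_2$. Then either the slack is below $\eps_2$ or the multiplier is below $\eps_1$, which is what \eqref{eq:relaxed} requires.

\subsection{Centering Conditions}

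A \emph{state} at $c$ is a tuple $(\alpha,b,s,t)$ such that
\[
 y^\top\alpha=0,\qquad m-\one=s-t,\qquad
 u:=\begin{bmatrix}\alpha+\eps_2\one\\ c+\eps_2\one-\alpha\end{bmatrix}>0,\qquad
 v:=\begin{bmatrix}s\\ t\end{bmatrix}>0 .
\]
It is \emph{$\mu$-centered} if $\|u\circ v-\mu\one\|\le\mu/2$. To advance the parameter by $\Delta\theta\ge0$, we put
\[
 \Delta u=\begin{bmatrix}\Delta\alpha\\ \Delta\theta\,d-\Delta\alpha\end{bmatrix},\qquad
 \Delta v=\begin{bmatrix}\Delta s\\ \Delta t\end{bmatrix}
\]
and solve
\begin{gather}
 y^\top\Delta\alpha=0,\qquad Q\Delta\alpha+y\Delta b=\Delta s-\Delta t,\label{eq:newton1}\\
 v\circ\Delta u+u\circ\Delta v=\mu\one-u\circ v.\label{eq:newton2}
\end{gather}
Eliminating $\Delta s$ and $\Delta t$ leaves a system for $(\Delta b,\Delta\alpha)$ with the matrix
\begin{equation}\label{eq:matrix}
 \begin{bmatrix}0&y^\top\\ y&Q+\operatorname{diag}(s_i/u_i+t_i/u_{n+i})\end{bmatrix}.
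\end{equation}
This matrix is non-singular for all data, because its lower right block is positive definite and $y\ne0$. It does not depend on $\Delta\theta$, so the solution is affine in $\Delta\theta$. Consequently
\begin{equation}\label{eq:psi}
 \psi(\Delta\theta):=\Delta u^\top\Delta v=\Delta\alpha^\top Q\Delta\alpha+\Delta\theta\,d^\top\Delta t
\end{equation}
is a polynomial of degree at most two, and $\psi(0)\ge0$. This one scalar tells us how far we may move. The following lemma adapts the standard estimate for a primal-dual Newton step.

\begin{lem}\label{lem:step}
Suppose that $u,v>0$, that $\|u\circ v-\mu\one\|\le\mu/2$, that \eqref{eq:newton2} holds, and that $\Delta u^\top\Delta v\ge-\gamma\mu$ with $0\le\gamma\le1/4$. Write $u(\tau)=u+\tau\Delta u$ and $v(\tau)=v+\tau\Delta v$. Then
\begin{enumerate}
\item[(i)] $\Delta u^\top\Delta v\le\mu/8$ and $\|u(1)\circ v(1)-\mu\one\|\le(1/4+\gamma)\mu$;
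\item[(ii)] $u(\tau)>0$ and $v(\tau)>0$ for $\tau\in[0,1]$;
\item[(iii)] $u_j(\tau)v_j(\tau')\le5\mu/2$ for all $j$ and all $\tau,\tau'\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\mu/2\le u_jv_j\le3\mu/2$, and therefore
\[
 \Delta u_j\Delta v_j\le\frac{(v_j\Delta u_j+u_j\Delta v_j)^2}{4u_jv_j}\le\frac{(\mu-u_jv_j)^2}{2\mu}.
\]
So the positive entries of $\Delta u\circ\Delta v$ sum to at most $\mu/8$. The negative entries then sum to at least $-\mu/8-\gamma\mu$, and $\|\Delta u\circ\Delta v\|_1\le(1/4+\gamma)\mu$. The identity
\[
 u(\tau)\circ v(\tau)-\mu\one=(1-\tau)(u\circ v-\mu\one)+\tau^2\Delta u\circ\Delta v
\]
now gives (i). It also gives $\mu/2\le u_j(\tau)v_j(\tau)\le3\mu/2$ on $[0,1]$, and (ii) follows by continuity. Finally,
\[
 u_j(0)v_j(1)+u_j(1)v_j(0)=u_jv_j+\mu\le5\mu/2 .
\]
Hence (iii) holds at the four corners of $[0,1]^2$. The product is affine in each of $\tau$ and $\tau'$, so (iii) holds on the whole square.
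\end{proof}

\subsection{Choice of the Index Sets}

Except during initialization, we fix
\[
 \mu=\tfrac25\,\eps_1\eps_2 .
\]
Part (iii) of Lemma~\ref{lem:step} lets us read off, from the two ends of a step, a partition that is valid along the entire step.

\begin{lem}\label{lem:partition}
Take a step with $\psi(\Delta\theta)\ge-\mu/4$ from a $\mu$-centered state. Let
\[
 \cO=\{i:\max\{s_i,s_i+\Delta s_i\}>\eps_1\},\qquad
 \cI=\{i:\max\{t_i,t_i+\Delta t_i\}>\eps_1\},
\]
and let $\cM$ contain the other indices. Then $(\cO,\cM,\cI)$ is a partition, and \eqref{eq:relaxed} holds with it at every point of the segment.
\end{lem}

\begin{proof}
By linearity and Lemma~\ref{lem:step}(ii), every point of the segment is a state. In particular $-\eps_2<\alpha_i<C_i+\eps_2$. For $i\in\cO$, Lemma~\ref{lem:step}(iii) gives $u_i(\tau)<\eps_2$, that is, $\alpha_i<0$ throughout. For $i\in\cI$ it gives $u_{n+i}(\tau)<\eps_2$, that is, $\alpha_i>C_i\ge0$ throughout. Thus $\cO$ and $\cI$ are disjoint. If $i\notin\cI$, then $m_i\ge1-t_i\ge1-\eps_1$ throughout. If $i\notin\cO$, then $m_i\le1+s_i\le1+\eps_1$ throughout.
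\end{proof}

\subsection{Algorithm and Number of Breakpoints}

Starting from a $\mu$-centered state, the algorithm repeats the following procedure until it reaches the end of the interval.
\begin{description}
\item[step1] Factorize \eqref{eq:matrix} and compute the coefficients of $\psi$.
\item[step2] Let $\Delta\theta$ be the smallest positive root of $\psi(\Delta\theta)=-\mu/4$. If there is no root within the remaining interval, let $\Delta\theta$ be the remaining length.
\item[step3] Add $(\Delta\alpha,\Delta b,\Delta s,\Delta t)$ to the state, and output the segment with the partition of Lemma~\ref{lem:partition}.
\end{description}
By Lemma~\ref{lem:step} with $\gamma=1/4$, each new state is $\mu$-centered. By Lemma~\ref{lem:partition}, the output is a suboptimal path. To count its segments we need a bound on the multipliers.

\begin{lem}\label{lem:budget}
Every $\mu$-centered state satisfies
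$\eps_2\one^\top s+(c+\eps_2\one)^\top t\le\|c\|_1+\frac85n\eps_2$.
\end{lem}

\begin{proof}
Since $\alpha^\top(s-t)=\alpha^\top Q\alpha-\one^\top\alpha$, the left side equals $u^\top v+\one^\top\alpha-\alpha^\top Q\alpha$. Here $u^\top v\le3n\mu\le\frac35n\eps_2$ and $\one^\top\alpha\le\|c\|_1+n\eps_2$.
\end{proof}

\begin{thm}\label{thm:upper}
For every training set and every kernel, the algorithm traces a suboptimal standard path on $[0,\Cb]$ with at most
\[
 4\sqrt{\frac{n\Cb}{\eps_1\eps_2}}
\]
breakpoints. Its initial state is found with $O(\sqrt n\log(n/\eps_1))$ further Newton steps.
\end{thm}

\begin{proof}
Let $t^{(k)}$ be the value of $t$ after $k$ steps, and let $\Gamma_k=d^\top t^{(k)}$. Every step other than the last has $\psi=-\mu/4$. Since $Q$ is positive semidefinite, \eqref{eq:psi} gives
\begin{equation}\label{eq:progress}
 (\theta_{k+1}-\theta_k)(\Gamma_k-\Gamma_{k+1})\ge\frac\mu4=\frac{\eps_1\eps_2}{10}.
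\end{equation}
On the standard path $d=\one$. So $\Gamma_k>0$, and $\Gamma_0\le\frac85n$ by Lemma~\ref{lem:budget} at $c=0$. If the first $l$ steps satisfy \eqref{eq:progress}, the Cauchy--Schwarz inequality yields
\[
 l\sqrt{\eps_1\eps_2/10}\le\sqrt{(\theta_l-\theta_0)(\Gamma_0-\Gamma_l)}\le\sqrt{8n\Cb/5}.
\]
This proves both termination and the bound.

For the initialization at $c=0$, take $\alpha=0$, $b=0$, $s=(\sqrt{2n}-\frac12)\one$ and $t=(\sqrt{2n}+\frac12)\one$. This state is $\mu'$-centered for $\mu'=\eps_2\sqrt{2n}$. A step with $\Delta\theta=0$ from any $\mu'$-centered state gives $\|u\circ v-\mu'\one\|\le\mu'/4$, by Lemma~\ref{lem:step} with $\gamma=0$. If $\mu''\le\mu'\le(1+\frac1{7\sqrt n})\mu''$, then
\[
 \|u\circ v-\mu''\one\|\le\tfrac14\mu'+\sqrt{2n}\,(\mu'-\mu'')\le\tfrac{2+\sqrt2}{7}\mu''<\tfrac12\mu''.
\]
Each step therefore lets us divide the centering parameter by $1+\frac1{7\sqrt n}$, and we reach $\mu$ after $O(\sqrt n\log(n/\eps_1))$ steps.
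\end{proof}

A step costs $O(n^3)$ arithmetic operations and one square root. This is more than the $O(n|\cM|)$ per breakpoint of \citet{KT11}. In return, the total operation count is polynomial in $n$, $1/\eps_1$ and $\Cb/\eps_2$, whatever the rank or the condition number of $Q$.

\section{Analysis}

We now ask how short a suboptimal path can be. We first give a second upper bound, which is better for kernels of small norm. We then show that the smaller of the two bounds is optimal.

\subsection{Bounded Kernels}

\begin{thm}\label{thm:bounded}
If $\|\Phi(x_i)\|\le R$ for all $i$, there is an $(\eps_1,0)$-suboptimal standard path on $[0,\Cb]$ with at most $2R\sqrt{n\Cb}/\eps_1$ breakpoints.
\end{thm}

\begin{proof}
Let $\Xi(w)=\min_b\sum_i(1-y_i(w^\top\Phi(x_i)+b))_+$, which is convex, and let $w_C$ minimize $\frac12\|w\|^2+C\,\Xi(w)$. Adding the strong convexity inequalities at $w_C$ and $w_{C'}$ gives
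\[
 \|w_{C'}-w_C\|^2\le(C'-C)\bigl(\Xi(w_C)-\Xi(w_{C'})\bigr).
\]
Since $0\le\Xi(w_C)\le\Xi(0)\le n$, the map $C\mapsto w_C$ is continuous. Starting from $C=0$, place a breakpoint whenever $w_C$ reaches distance $\eps_1/(2R)$ from its value at the start of the current segment. By the Cauchy--Schwarz inequality there are at most $2R\sqrt{n\Cb}/\eps_1$ breakpoints.

Next we choose the bias. Let $n_+$ be the number of positive labels and $\rho_i=y_i-w_C^\top\Phi(x_i)$. As a function of $b$, the total hinge loss has slope $|\{i:\rho_i<b\}|-n_+$ away from the points $\rho_i$. So the $\max\{n_+,1\}$-th smallest $\rho_i$ is an optimal bias $b_C$. An order statistic is $1$-Lipschitz in the maximum norm, so $|b_C-b_{C'}|\le R\|w_C-w_{C'}\|$. Hence each margin differs by at most $\eps_1$ between the two ends of a segment.

At the ends of the segments take $b_C$ and any optimal dual solution. They satisfy the exact KKT conditions. Interpolate linearly. Put $i$ in $\cO$ if $m_i>1$ at both ends; then $\alpha_i=0$ throughout. Put $i$ in $\cI$ if $m_i<1$ at both ends; then $\alpha_i=C$ throughout. Any other $m_i$ equals $1$ somewhere on the segment, so $|m_i-1|\le\eps_1$ throughout, and we put $i$ in $\cM$.
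\end{proof}

\subsection{Worst-Case Number of Segments}

For a training set, consider the least number of segments of an $(\eps_1,\eps_2)$-suboptimal standard path on $[0,\Cb]$. Let $N^*$ be the maximum of this number over all training sets of $n$ points with $\|\Phi(x_i)\|\le R$. We allow $\eps_2=0$ and $R=\infty$.

\begin{thm}\label{thm:main}
Let
\[
 B=\sqrt{\frac{n\Cb}{\eps_1\eps_2+\eps_1^2/R^2}}\ \in(0,\infty].
\]
\begin{enumerate}
\item[(a)] $N^*\le\min\{1+5B,\ 3^n\}$.
\item[(b)] There is an absolute constant $c_0>0$ such that, if $\eps_1\le c_0$, $\eps_2\log_2(1/\eps_1)\le c_0\Cb$ and $n\Cb R^2\ge1/c_0$, then
\[
 N^*\ge c_0\min\{B,\ 2^{c_0n}\}.
\]
\end{enumerate}
In particular, $N^*=\Theta(B)$ under the conditions of (b) whenever $n\ge c_0^{-1}\log_2B$.
\end{thm}

\begin{proof}[Proof of (a)]
Theorems~\ref{thm:upper} and~\ref{thm:bounded} give $(N^*-1)^2\eps_1\eps_2\le16n\Cb$ and $(N^*-1)^2\eps_1^2/R^2\le4n\Cb$. Adding them gives $N^*-1\le\sqrt{20}\,B$. For a fixed partition, the set of suboptimal triples $(C,\alpha,b)$ is convex. A path that uses a partition twice can therefore be shortened, so a shortest path has at most $3^n$ segments.
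\end{proof}

Part (b) is proved in Appendix~\ref{app:lower}; here we explain the mechanism. We use the linear kernel and build a chain of coordinates $z_0,\dots,z_K$ of $w$. The relaxed conditions force $z_k$ to be close to $|z_{k-1}|$ minus a constant. When $C$ moves $z_0$ once across its range, $z_K$ crosses its own range $2^K$ times. At the last level of the chain, margins must vary by about $\eps_1$ and dual variables by about $\eps_2$. The product of these two amplitudes grows by a factor of $4$ per level toward $z_0$, and the data can supply a product of order $n\Cb$. This gives $4^K\eps_1\eps_2\approx n\Cb$. In the proof we use several chains side by side, so that the errors do not accumulate when $n$ is large.

The proof does not use the requirement that the partition be constant on a segment. By Theorem~\ref{thm:KT}, the bound thus applies to every continuous piecewise-linear $\alpha$ that solves \eqref{eq:perturbed}, even when $p$ and $q$ are chosen anew for each $C$. For $\eps_2=0$ and $R=\infty$, it shows that a tolerance in the margins alone leaves $2^{\Omega(n)}$ breakpoints.

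\begin{rmk}
Continuity is essential in (b). An exact solution at $C$ remains suboptimal down to $C-\eps_2$, so a table of $\lceil\Cb/\eps_2\rceil$ separately solved QPs covers the range if jumps are allowed. Theorem~\ref{thm:main} shows that for large $n$ such a table cannot in general be joined into a path of comparable size. When $\eps_2$ is much smaller than $\eps_1\Cb/n$, the path of Theorem~\ref{thm:upper} is smaller than this table.
\end{rmk}

\subsection{Instance Weights and Relative Tolerance}

The algorithm of Section~\ref{sec:algorithm} applies without change when some $C_i$ increase and others decrease.

\begin{thm}\label{thm:weights}
Let $\eps_2>0$, $d\neq0$, and $c^{(\theta)}=c^{(0)}+\theta d\ge0$ for $\theta\in[0,1]$. Put
\[
 W=\max\{\|c^{(0)}\|_1,\|c^{(1)}\|_1\}+2n\eps_2,\qquad
 \Lambda=\lceil\log_2(1+\|d\|_\infty/\eps_2)\rceil .
\]
From any $\mu$-centered state at $c^{(0)}$, the algorithm traces a suboptimal path with at most $2\Lambda\bigl(1+\sqrt{20W/(\eps_1\eps_2)}\bigr)$ segments.
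\end{thm}

The proof is in Appendix~\ref{app:weights}. A starting state is obtained by first running the algorithm from $0$ to $c^{(0)}$. Since the standard path is a special case, the bound is optimal up to the factor $\Lambda$.

When $C$ ranges over many orders of magnitude, it is natural to let $\eps_2$ grow with $C$. The dependence on the range is then only the square root of a logarithm.

\begin{thm}\label{thm:relative}
Let $c=C\one$ with $C\in[C_{\min},C_{\max}]$, and let $T=\log_2(C_{\max}/C_{\min})\ge1$. Use the tolerance $\eps_2=eC$ in \eqref{eq:relaxed}, where $0<e\le1/2$. Then every training set has a suboptimal path with
\[
 O\Bigl(\sqrt{\frac{nT}{\eps_1e}}+\sqrt n\,T\Bigr)
\]
segments, each of which is one Newton step. Conversely, if $\eps_1$, $e\log_2(1/\eps_1)$ and $(T/n)\log_2(1/(\eps_1e))$ are below an absolute constant, some training set requires $\Omega(\sqrt{nT/(\eps_1e)})$ segments.
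\end{thm}

The two bounds match for $T\le1/(\eps_1e)$. The proof is in Appendix~\ref{app:relative}.

\section{Conclusion}

We have shown that the perturbation guarantee of \citet{KT11} can be achieved with a polynomial number of breakpoints on every data set, and we have determined the worst-case number up to a constant factor. The results are theoretical. The constant in the lower bound is very small, and we have not compared running times with active set methods. We do not know whether the original active set algorithm also satisfies a polynomial bound, or whether the lower bound holds for a prescribed kernel such as the Gaussian one.

\begin{thebibliography}{99}

\bibitem[Allamigeon et~al.(2018)]{Allamigeon18}
Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM Journal on Applied Algebra and Geometry}, 2(1):140--178, 2018.

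\bibitem[Bach et~al.(2025)]{Bach25}
Bach, E., Black, A.~E., Huiberts, S., and Kafer, S.
Beyond smoothed analysis: Analyzing the simplex method by-the-book.
arXiv:2510.21613, 2025.

\bibitem[Deza et~al.(2008)]{Deza08}
Deza, A., Nematollahi, E., and Terlaky, T.
How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds.
\emph{Mathematical Programming}, 113:1--14, 2008.

\bibitem[G{\"a}rtner et~al.(2012)]{Gartner12}
G{\"a}rtner, B., Jaggi, M., and Maria, C.
An exponential lower bound on the complexity of regularization paths.
\emph{Journal of Computational Geometry}, 3(1):168--195, 2012.

\bibitem[G{\"a}rtner et~al.(2013)]{Gartner13}
G{\"a}rtner, B., Helbling, C., Ota, Y., and Takahashi, T.
Large shadows from sparse inequalities.
arXiv:1308.2495, 2013.

\bibitem[Giesen et~al.(2010)]{Giesen10}
Giesen, J., Jaggi, M., and Laue, S.
Approximating parameterized convex optimization problems.
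In \emph{European Symposium on Algorithms}, pp.~524--535, 2010.

\bibitem[Giesen et~al.(2012)]{Giesen12}
Giesen, J., Mueller, J.~K., Laue, S., and Swiercy, S.
Approximating concavely parameterized optimization problems.
In \emph{Advances in Neural Information Processing Systems}, pp.~2105--2113, 2012.

\bibitem[Hastie et~al.(2004)]{Hastie04}
Hastie, T., Rosset, S., Tibshirani, R., and Zhu, J.
The entire regularization path for the support vector machine.
\emph{Journal of Machine Learning Research}, 5:1391--1415, 2004.

\bibitem[Karasuyama and Takeuchi(2011)]{KT11}
Karasuyama, M. and Takeuchi, I.
Suboptimal solution path algorithm for support vector machine.
In \emph{International Conference on Machine Learning}, 2011. arXiv:1105.0471.

\bibitem[Klee and Minty(1972)]{Klee72}
Klee, V. and Minty, G.~J.
How good is the simplex algorithm?
In \emph{Inequalities III}, pp.~159--175. Academic Press, 1972.

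\bibitem[Li and Singer(2018)]{Li18}
Li, Y. and Singer, Y.
The well tempered Lasso.
arXiv:1806.03190, 2018.

\bibitem[Mairal and Yu(2012)]{Mairal12}
Mairal, J. and Yu, B.
Complexity analysis of the Lasso regularization path.
In \emph{International Conference on Machine Learning}, 2012. arXiv:1205.0079.

\bibitem[Mizuno et~al.(1993)]{Mizuno93}
Mizuno, S., Todd, M.~J., and Ye, Y.
On adaptive-step primal-dual interior-point algorithms for linear programming.
\emph{Mathematics of Operations Research}, 18(4):964--981, 1993.

\bibitem[Monteiro and Adler(1989)]{Monteiro89}
Monteiro, R.~D.~C. and Adler, I.
Interior path following primal-dual algorithms. Part II: Convex quadratic programming.
\emph{Mathematical Programming}, 44:43--66, 1989.

\bibitem[Ndiaye et~al.(2019)]{Ndiaye19}
Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I.
Safe grid search with optimal complexity.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1810.05471.

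\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

The appendix contains the proofs of Theorems~\ref{thm:main}(b), \ref{thm:weights} and~\ref{thm:relative}.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Multiplying the features by $\sqrt{\Cb}$ and dividing $\alpha$, $C$ and $\eps_2$ by $\Cb$ preserves the margins, the conditions \eqref{eq:relaxed}, the hypotheses, and $B$. We may therefore assume $\Cb=1$. We write $\eps=\eps_1$ and $\delta=\eps_2$, and we look only at $C\in[1/2,1]$. Besides $y^\top\alpha=0$, we use the following consequences of \eqref{eq:relaxed}:
\begin{equation}\label{eq:rules}
 -\delta\le\alpha_i\le C+\delta,\qquad
 m_i>1+\eps\Rightarrow\alpha_i\le0,\qquad
 m_i<1-\eps\Rightarrow\alpha_i\ge C .
\end{equation}
Fix $\kappa=10^{-5}$ and $c_1=10^{-12}$. We first construct a block of points that forces many breakpoints when the bias is close to $1$.

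\begin{lem}\label{lem:block}
Let $0<\eps\le c_1$ and $\delta\ge0$, and let $M,J,K$ be positive integers with
\begin{equation}\label{eq:params}
 JK\le c_1M,\qquad \eps J^2\le c_1M,\qquad \delta K\le c_1,\qquad \eps\delta(J2^K)^2\le c_1M .
\end{equation}
There is a set of at most $3M$ labeled points in $\RR^{JK+2}$, each of norm at most $(\eps J2^K+1)/(c_1\sqrt M)$, with the following property. Add any points orthogonal to this copy of $\RR^{JK+2}$. Then every $(\eps,\delta)$-suboptimal path for $c=C\one$, $C\in[1/2,1]$, along which $|b-1|\le\eps$ has at least $J2^{K-1}$ breakpoints.
\end{lem}

\begin{proof}
\textbf{Construction.}
For $0\le k\le K$ let
\[
 \eta_k=\max\{2^{-k/2},\,2^{-(K-k)/2},\,1/K\},\qquad \nu_k=2^{-k}\eta_k .
\]
Then $\eta_k\le\eta_0=1$, $\eta_k\le\sqrt2\,\eta_{k-1}$ and $\sum_{k=1}^K\eta_k<7$. Put $E=\kappa^2M/J^2$, $r_0=1$ and $F_{K+1}=0$. For $1\le k\le K$ put
\begin{align*}
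 r_k&=\frac{r_{k-1}}2-\frac{\nu_k}{14}, &
 F_k&=20\cdot2^{-k}\sum_{i=k}^K\eta_i, &
 \omega_k&=F_{k+1}+8\nu_k,\\
 \sigma_k&=\frac{56\eps2^k+2^{-k}/J}{\eta_k}, &
 n_k&=\Bigl\lceil\frac{600E\,2^{-k}}{\sigma_k}\Bigr\rceil, &
 V_k&=\frac{\sigma_kn_k}{E}.
\end{align*}
Since $2^kr_k=1-\frac1{14}\sum_{i=1}^k\eta_i$ and $F_k=2F_{k+1}+20\nu_k$, we have
\begin{equation}\label{eq:rF}
 0<r_k\le2^{-k},\qquad F_k=\omega_k+F_{k+1}+12\nu_k\le140\cdot2^{-k}.
\end{equation}

Let $e_h$, $e_g$ and $e_{jk}$ ($1\le j\le J$, $1\le k\le K$) be an orthonormal basis. With $a_j=2j-1-J$, define
\[
 H=\frac{2e_h}{\sqrt M},\qquad G=\frac{4e_g}{\sqrt M},\qquad
 Z_{j0}=J(8G-6H)-a_jH,\qquad Z_{jk}=\frac{e_{jk}}{\eta_k\sqrt E}.
\]
We specify each point by its label $y_i$ and its signed feature vector $y_i\Phi(x_i)$.
\begin{itemize}
\item \emph{Anchors:} $M$ points with label $-1$ and signed vector $2H$.
\item \emph{Loads:} $M$ points with label $-1$ and signed vector
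$\dfrac{e_g}{4\sqrt M}-\dfrac EM\sum_{j=1}^J\sum_{k=1}^K\omega_kZ_{jk}$.
\item \emph{Walls of type $(j,k,\pm)$:} for each $j$, each $k\ge1$ and each sign, $n_k$ points with label $+1$ and signed vector
$\sigma_k\bigl(Z_{jk}\mp Z_{j,k-1}+\tfrac12r_{k-1}H\bigr)$.
\end{itemize}

\textbf{Sizes and norms.}
We have $n_k\le1+600EJ\eta_k$, so there are at most $2JK+8400\kappa^2M\le M$ walls. An anchor has norm $4/\sqrt M$. Since $\omega_k^2/\eta_k^2\le140^2\,2^{-k}$, a load has norm at most $(1/4+140\kappa)/\sqrt M\le1/(3\sqrt M)$. For the walls, note that $\|Z_{j0}\|\le46J/\sqrt M\le1/(\eta_0\sqrt E)$ and $\sigma_k/\eta_k\le56\eps2^K+1/J$. A wall therefore has norm at most
\[
 \frac{4\sigma_k}{\eta_k\sqrt E}\le\frac{4(56\eps J2^K+1)}{\kappa\sqrt M}.
\]
This proves the claims on the number of points and on their norms.

Next, $600\cdot2^{-k}\le V_k\le600\cdot2^{-k}+\sigma_k/E$. Using $4^k/\eta_k^2\le4^K$, $\eta_k\ge1/K$ and \eqref{eq:params}, we obtain
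\begin{equation}\label{eq:V}
\begin{aligned}
 \frac{\delta V_k}{\nu_k}&\le600\,\delta K+\frac{56\,\eps\delta(J2^K)^2+\delta K\cdot JK}{\kappa^2M}\le1,\\
 V_1&\le300+\frac{160\,\eps J^2+J}{\kappa^2M}\le302 .
\end{aligned}
\end{equation}

\textbf{Coordinates of a suboptimal solution.}
Fix $C\in[1/2,1]$ and a suboptimal $(\alpha,b)$ with $|b-1|\le\eps$. Let $w$ be the component of the weight vector in $\RR^{JK+2}$. It equals $\sum\alpha_iy_i\Phi(x_i)$, summed over the block. By \eqref{eq:rules}, $\alpha_i(m_i-1)\le\eps|\alpha_i|$ for each $i$. Hence
\begin{equation}\label{eq:wnorm}
 \|w\|^2=\sum_{i\in\text{block}}\alpha_i(m_i-y_ib)\le3M(1+\delta)(2+2\eps)\le9M .
\end{equation}
The margin of a load is thus at most $1-b\le\eps$. So the average $\lambda$ of $\alpha_i$ over the loads lies in $[C,C+\delta]\subset[1/2,2]$.

Let $h=H^\top w$, $g=G^\top w$ and $z_{jk}=Z_{jk}^\top w$. Let $P^\pm_{jk}$ be $\sigma_k/E$ times the sum of $\alpha_i$ over the walls of type $(j,k,\pm)$, and put
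\[
 S_{jk}=P^+_{jk}+P^-_{jk},\qquad D_{jk}=P^+_{jk}-P^-_{jk},\qquad D_{j,K+1}=0 .
\]
By \eqref{eq:rules} and \eqref{eq:V},
\begin{equation}\label{eq:PD}
 P^\pm_{jk}\ge-\nu_k,\qquad |D_{jk}|\le S_{jk}+2\nu_k,\qquad |D_{j1}|\le(1+2\delta)V_1\le303 .
\end{equation}
Let $\bar\alpha$ be the average of $\alpha_i$ over the anchors. Reading the expansion of $w$ in the directions $e_{jk}$, $e_g$ and $e_h$ gives
\begin{align}
 S_{jk}&=\eta_k^2z_{jk}+\lambda\omega_k+D_{j,k+1},\label{eq:balance}\\
 g&=\lambda-\frac{128\kappa^2}{J}\sum_jD_{j1},\label{eq:g}\\
 h&=8\bar\alpha+\frac{4\kappa^2}{J^2}\sum_j\Bigl((6J+a_j)D_{j1}+\sum_{k=1}^K\frac{r_{k-1}}2S_{jk}\Bigr).\label{eq:h}
\end{align}

We first locate $g$ and $h$. By \eqref{eq:PD} and \eqref{eq:g}, $|g-\lambda|<10^{-5}$. By \eqref{eq:wnorm}, $\eta_k|z_{jk}|\le3J/\kappa$ for $k\ge1$. Iterating \eqref{eq:balance} and \eqref{eq:PD} then gives
\[
 |S_{jk}|\le\sum_{i=1}^K\bigl(\eta_i^2|z_{ji}|+2\omega_i+2\nu_i\bigr)\le21J/\kappa+282 .
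\]
So \eqref{eq:h} yields $|h-8\bar\alpha|\le4\kappa^2(7\cdot303+21/\kappa+282)<10^{-3}$. The margin of an anchor is $2h-b$. If $h>1+\eps$, this margin exceeds $1+\eps$, so $\bar\alpha\le0$ and $h<10^{-3}$. If $h<1-\eps$, it is below $1-\eps$, so $\bar\alpha\ge1/2$ and $h>3$. Both cases are contradictory. We conclude that
\begin{equation}\label{eq:drive}
 |h-1|\le\eps,\qquad |g-C|\le10^{-4}.
\end{equation}

\textbf{Each level folds the previous one.}
Fix $j$ and drop it from the notation. Put
\[
 \ell_k^\pm=z_k\mp z_{k-1}+\tfrac12r_{k-1}h,\qquad o_k=\nu_kh/14,
\]
so that $r_kh=\frac12r_{k-1}h-o_k$. The walls of type $(k,\pm)$ have margin $\sigma_k\ell_k^\pm+b$, and $\sigma_ko_k\ge4\eps h\ge2\eps$. By \eqref{eq:rules},
\begin{equation}\label{eq:wall}
 \ell_k^\pm>o_k\ \Rightarrow\ P_k^\pm\le0,\qquad
 \ell_k^\pm<-o_k\ \Rightarrow\ P_k^\pm\ge CV_k\ge300\cdot2^{-k}.
\end{equation}

Let $L_k=\sum_{i=k}^K\eta_i^2\le7$. We prove by downward induction that, for $k=K+1,\dots,1$ and for both signs,
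\begin{equation}\label{eq:induct}
 \pm D_k\le\lambda F_k+L_k(\pm z_{k-1}-r_{k-1}h)_+ .
\end{equation}
For $k=K+1$ both sides vanish. Assume the claim for $k+1$. We insert it into \eqref{eq:balance} and use $\eta_k^2r_kh\le2\nu_k$, \eqref{eq:rF} and $\lambda\ge1/2$. This gives
\begin{equation}\label{eq:Supper}
\begin{aligned}
 S_k&\le2\nu_k+\lambda(\omega_k+F_{k+1})+L_k(z_k-r_kh)_+\\
 &\le\lambda F_k-4\nu_k+L_k(z_k-r_kh)_+ .
\end{aligned}
\end{equation}
Fix a sign. If $\ell_k^\pm>o_k$, then $\pm D_k=P_k^\pm-P_k^\mp\le\nu_k\le\lambda F_k$. Otherwise
\[
 z_k-r_kh\le\pm z_{k-1}-r_{k-1}h+2o_k .
\]
In that case \eqref{eq:induct} follows from \eqref{eq:Supper}, because $\pm D_k\le S_k+2\nu_k$ and $2L_ko_k\le2\nu_k$. The induction is complete, and \eqref{eq:Supper} holds for all $1\le k\le K$.

Now let $\ell_k=\min\{\ell_k^+,\ell_k^-\}=z_k-|z_{k-1}|+\frac12r_{k-1}h$. We claim that
\begin{equation}\label{eq:fold}
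 |z_{k-1}|\le r_{k-1}h\quad\Rightarrow\quad|\ell_k|\le o_k .
\end{equation}
Suppose that $\ell_k>o_k$. Then $S_k\le0$ by \eqref{eq:wall}. On the other hand $z_k>-r_kh$, so \eqref{eq:induct} gives $D_{k+1}\ge-\lambda F_{k+1}$. By \eqref{eq:balance}, $S_k\ge-2\nu_k+8\lambda\nu_k>0$, a contradiction. Suppose instead that $\ell_k<-o_k$. Then $S_k\ge300\cdot2^{-k}-\nu_k$ by \eqref{eq:wall} and \eqref{eq:PD}. On the other hand, the premise of \eqref{eq:fold} gives $z_k<r_kh$. By \eqref{eq:Supper}, $S_k\le280\cdot2^{-k}-4\nu_k$, again a contradiction. This proves \eqref{eq:fold}. In particular,
\begin{equation}\label{eq:ends}
 |z_{k-1}|=r_{k-1}h\ \Rightarrow\ z_k\ge r_kh,\qquad
 z_{k-1}=0\ \Rightarrow\ z_k\le-r_kh .
\end{equation}

\textbf{Counting breakpoints.}
Along the path, each ratio $z_{jk}/h$ is a continuous function of $C$. Call a closed interval a \emph{$(j,k)$-crossing} if this ratio stays in $[-r_k,r_k]$ on it, equals $-r_k$ at one end, and equals $r_k$ at the other. Any interval on which the ratio takes both of these values contains a crossing.

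Let $\zeta=8g/h-6$, so that $z_{j0}/h=J\zeta-a_j$. By \eqref{eq:drive}, $\zeta<-1$ at $C=1/2$ and $\zeta>1$ at $C=1$. Between the first values of $C$ at which $\zeta$ reaches $-1+2(j-1)/J$ and $-1+2j/J$, there is a $(j,0)$-crossing. These $J$ crossings have disjoint interiors.

By \eqref{eq:ends}, on a $(j,k-1)$-crossing we have $z_{jk}/h\ge r_k$ at both ends and $z_{jk}/h\le-r_k$ at some interior point. So it contains two $(j,k)$-crossings with disjoint interiors. In total we obtain $J2^{K-1}$ crossings of level $K-1$ with disjoint interiors. On each of them the corresponding $z_{jK}$ is positive at both ends and negative in between. Since $z_{jK}$ is a linear function of $\alpha$, the path has a breakpoint in the interior of each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $a=c_1/100$ and $A=a\min\{B,2^{an}\}$. We show that $N^*\ge A/4$ if $c_0$ is small enough. This proves the theorem once $c_0\le a/4$.

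We may assume $A\ge2$. Then $an\ge1$, and $M=\lfloor n/21\rfloor\ge n/42$. Choose
\[
 K=\min\bigl\{\lfloor\log_2A\rfloor,\ \lceil\log_2(1/(\eps\delta))\rceil\bigr\},\qquad J=\lfloor A/2^K\rfloor,
\]
where the second entry of the minimum is $\infty$ if $\delta=0$. Then $J,K\ge1$ and $A/2\le J2^K\le A$. We check the hypotheses of Lemma~\ref{lem:block} and the bound on the norms.
\begin{itemize}
\item We have $\eps\delta(J2^K)^2\le a^2n\le c_1M$.
\item If $\delta>0$, then $\delta K\le\delta\log_2(1/\eps)+\delta\log_2(2/\delta)$. This is at most $c_1$ for small $c_0$, because $\delta\le\delta\log_2(1/\eps)\le c_0$.
\item If $J=1$, then $JK\le an$ and $\eps J^2\le an$. If $J\ge2$, then $K<\lfloor\log_2A\rfloor$, so $2^K\ge1/(\eps\delta)$ and $A\le a\sqrt n\,2^{K/2}$. Hence $J\le a\sqrt n\,2^{-K/2}$, which gives $JK\le2a\sqrt n$ and $J^2\le a^2n$. In both cases $JK$ and $\eps J^2$ are at most $c_1M$.
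\item If $R<\infty$, then $\eps J2^K+1\le(a+\sqrt{c_0})R\sqrt n\le c_1R\sqrt M$ for small $c_0$. So all points of the block have norm at most $R$.
\end{itemize}

We complete the block to $n$ points by adding points at the origin. Of these, $6M$ have label $-1$, and the others, at least $12M$ in number, have label $+1$. Their margins are $-b$ and $b$, respectively. Since $\delta<C/3$, \eqref{eq:rules} gives
\begin{equation}\label{eq:bias}
\begin{aligned}
 b>1+\eps&\ \Rightarrow\ y^\top\alpha\le-6MC+3M(C+\delta)<0,\\
 b<1-\eps&\ \Rightarrow\ y^\top\alpha\ge12MC-9M(C+\delta)>0 .
\end{aligned}
\end{equation}
Thus $|b-1|\le\eps$ for every suboptimal solution with $C\in[1/2,1]$. By Lemma~\ref{lem:block}, every suboptimal path has at least $J2^{K-1}\ge A/4$ breakpoints.
\end{proof}

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\begin{proof}
Let $\phi(\theta)=\eps_2/\|d\|_\infty+\min\{\theta,1-\theta\}$. Since $c^{(0)}$ and $c^{(1)}$ are non-negative, $C_i^{(\theta)}+\eps_2\ge|d_i|\,\phi(\theta)$. By Lemma~\ref{lem:budget}, every $\mu$-centered state at $\theta$ satisfies $|d^\top t|\le W/\phi(\theta)$.

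Divide each half of $[0,1]$ into at most $\Lambda$ intervals on which $\phi$ varies by a factor of at most $2$. Consider one of them, and let $\phi_0$ be the minimum of $\phi$ on it. Its length is at most $\phi_0$. The non-final steps contained in it are consecutive, and together they decrease $d^\top t$ by at most $2W/\phi_0$. Inequality \eqref{eq:progress} holds for any $d$. By the Cauchy--Schwarz inequality, the number $l$ of these steps satisfies $l^2\eps_1\eps_2/10\le2W$.

Every other step is either the final one or contains in its interior one of the at most $2\Lambda-1$ division points. Summing gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:relative}}\label{app:relative}

\begin{proof}[Proof of the upper bound]
Define states at $C$ with $\eps_2=eC$, and let $\mu_C=\frac25\eps_1eC$. The algorithm of Theorem~\ref{thm:upper}, run with $\eps_2=eC_{\min}$, supplies a centered state at $C_{\min}$. For a step from $C$ we solve \eqref{eq:newton1}--\eqref{eq:newton2} with $\mu=\mu_C$ and
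\[
 \Delta u=\begin{bmatrix}\Delta\alpha+e\,\Delta C\,\one\\ (1+e)\Delta C\,\one-\Delta\alpha\end{bmatrix}.
\]
Put $\Gamma=e\one^\top s+(1+e)\one^\top t$. Then
\[
 \psi(\Delta C)=\Delta u^\top\Delta v=\Delta\alpha^\top Q\Delta\alpha+\Delta C\,\Delta\Gamma ,
\]
and Lemma~\ref{lem:budget} gives $0<\Gamma\le2n$ at every centered state. Let $\Delta C$ be the smallest of three numbers: the first positive root of $\psi=-\mu_C/8$ (if there is one), the cap $C/(12\sqrt n)$, and $C_{\max}-C$.

By Lemma~\ref{lem:step} with $\gamma=1/8$, the new state satisfies
\[
 \|u\circ v-\mu_{C+\Delta C}\one\|\le\Bigl(\frac38+\frac{\sqrt2}{12}\Bigr)\mu_C\le\frac12\mu_{C+\Delta C},
\]
so it is centered again. The proof of Lemma~\ref{lem:partition} still applies, because the tolerance is at least $eC$ along the step.

We have $\sum\Delta C/C\le2\ln(C_{\max}/C_{\min})\le2T$. Hence at most $24\sqrt n\,T$ steps attain the cap. In such a step $\Delta C\,\Delta\Gamma\le\psi\le\mu_C/8$ by Lemma~\ref{lem:step}(i), so $\Gamma$ increases by at most $\frac35\sqrt n\,\eps_1e$. In every other non-final step,
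\[
 \frac{\Delta C}{C}\,(-\Delta\Gamma)\ge\frac{\eps_1e}{20}.
\]
These steps decrease $\Gamma$ by at most $2n+15nT\eps_1e$ in total. By the Cauchy--Schwarz inequality, their number $l$ satisfies $l^2\eps_1e/20\le2T(2n+15nT\eps_1e)$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $T'=\lfloor T\rfloor$ and $n'=\lfloor n/T'\rfloor$. Choose $A$, $M$, $J$, $K$ as in the proof of Theorem~\ref{thm:main}(b), with $n'$ in place of $n$, $\delta=e$ and $R=\infty$. By assumption, $n'$ exceeds a large constant times $\log_2(1/(\eps_1e))$. Therefore $A=a\sqrt{n'/(\eps_1e)}\ge2$.

Place $T'$ copies of the block in mutually orthogonal spaces, and divide the features of the $i$-th copy by $\sqrt{2^iC_{\min}}$. Complete them to $n$ points at the origin, with $6MT'$ negative labels and at least $12MT'$ positive labels. Since $e<1/3$, the argument of \eqref{eq:bias} shows that $|b-1|\le\eps_1$ for every $C$.

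On $[2^{i-1}C_{\min},2^iC_{\min}]$ the tolerance is at most $e\,2^iC_{\min}$. After the rescaling at the start of Appendix~\ref{app:lower}, Lemma~\ref{lem:block} applies to the $i$-th copy. It gives at least $A/4$ breakpoints in the interior of this interval. Summing over $i=1,\dots,T'$ gives $T'A/4=\Omega(\sqrt{nT/(\eps_1e)})$ breakpoints.
\end{proof}

\end{document}
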